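\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newcommand\R{\mathbb R}
\newcommand\diag{\mathrm{diag}}

\title{A short proof of the characterization of $E$-optimal block designs
for treatment-control comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rosa (2018) proved that an approximate block design is $E$-optimal for comparing
test treatments with a control exactly when the control takes up half of every
block and the test treatments are equally replicated. We give a short proof that
uses no earlier optimality result. One direction is the Cauchy--Schwarz
inequality. For the other, we evaluate the quadratic form of the information
matrix at the vector of reciprocal replications. This produces a sum of squares,
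from which the optimal value and both conditions can be read off. The same vector
gives the known statistical interpretation of these designs, together with its
converse.
\end{abstract}

\section{Introduction}

Suppose that $v\ge1$ test treatments, labelled $1,\ldots,v$, are to be compared
with a control, labelled $0$, in $n$ trials arranged in $d$ blocks. If trial $j$
lies in block $k(j)$ and receives treatment $i(j)$, its response is modelled as
$$Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+\varepsilon_j,\qquad j=1,\ldots,n.$$
Here $\mu$ is a constant, the $\tau_i$ and $\theta_k$ are the treatment and block
effects, and the errors are centred and uncorrelated with a common variance
$\sigma^2$. The parameters of interest are $\tau_1-\tau_0,\ldots,\tau_v-\tau_0$.
The design theory for this problem is surveyed by \citet{HedayatEA}.

\bigskip

Exact $E$-optimal designs for blocks of equal size were found by
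\citet{MajumdarNotz}; see also \citet{MorganWang}, and \citet{Notz} for
row-column designs. In the approximate theory, \citet{RosaHarman16} determined
the $E$-optimal treatment proportions. Building on this, \citet{RosaHarman17}
characterized the $E$-optimal designs for dose-escalation studies with $v$ or
$v+1$ blocks, using the Birkhoff--von Neumann theorem in the latter case. The
characterization for arbitrary $v$ and $d$, stated as Theorem~\ref{tEopt} below,
is the main result of \citet{Rosa18}; see also \citet{RosaConf}.

The proof of \citet{Rosa18} is the simplest one that we know of. It takes the
optimal treatment proportions from Theorems 1 and 6 of \citet{RosaHarman16}, and
it finds the optimal value from the spectrum of a product design whose optimality
is also quoted. With the proportions known, the Rayleigh quotient at the vector
of ones gives the condition on the control. Sufficiency is then proved by a
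connectedness argument, by exhibiting an eigenvector, and by comparing its
eigenvalue with all the others in the manner of \citet{MajumdarNotz}.

\bigskip

The proof given here replaces these steps by one inequality and one identity. The
main change is to use the vector $(1/r_1,\ldots,1/r_v)^T$ of reciprocal
replications in place of the vector of ones. The optimal proportions and the
optimal value then come out of the same line as the condition on the control. We
have not seen this choice in earlier work on the problem. The inequality is not a
new device: it is the usual Cauchy--Schwarz estimate for the norm of a
non-negative matrix in terms of its row and column sums.

\subsection{Experimental designs}

We keep the notation of \citet{Rosa18}. A design is an array of numbers
$\xi(i,k)\ge0$, where $0\le i\le v$ and $1\le k\le d$. Its replications and block
sizes are
$$r_i=\sum_{k=1}^d\xi(i,k),\qquad s_k=\sum_{i=0}^v\xi(i,k),$$
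and every $s_k$ is assumed to be positive. In an \emph{exact design}, the
$\xi(i,k)$ count trials; $D(v,d,m)$ is the set of exact designs with block sizes
$m=(m_1,\ldots,m_d)^T$. In an \emph{approximate design}, they are proportions of
trials, so that $\sum_k s_k=1$. The proportions $s_k$ may be prescribed or left
free, and the results below hold in both cases. We write $1_v$ for the vector of
$v$ ones and $I_v$ for the identity matrix.

Let $X=(\xi(i,k))_{i,k}$, let $Z$ be $X$ without the row of the control, and let
$S=\diag(s_1,\ldots,s_d)$. The information matrix for all treatment contrasts is
the non-negative definite matrix $M=\diag(r_0,\ldots,r_v)-XS^{-1}X^T$. Removing
the row and column of the control leaves the information matrix for the
comparisons with the control \citep{BechhoferTamhane},
$$N=N(\xi)=\diag(r_1,\ldots,r_v)-ZS^{-1}Z^T .$$
The design is \emph{feasible} if all $\tau_i-\tau_0$ are estimable, that is, if
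the null space of $M$ is spanned by $1_{v+1}$. Since $M1_{v+1}=0$, this is the
same as $N$ being positive definite. The covariance matrix of the least squares
estimators of the $\tau_i-\tau_0$ is then proportional to $N^{-1}$, and
$r_i\ge N_{ii}>0$ for every $i>0$.

\section{$E$-optimality}

\subsection{Approximate designs}

A feasible design is $E$-optimal if it has the largest possible value of
$\lambda_{\min}(N)=\min_{x\ne0}x^TNx/\lVert x\rVert^2$. By the definition of $N$,
every $x\in\R^v$ satisfies
\begin{equation}\label{eForm}
x^TNx=\sum_{i>0}r_ix_i^2-\sum_k s_ky_k^2,
\qquad\text{where}\quad y_k=\frac1{s_k}\sum_{i>0}\xi(i,k)x_i .
\end{equation}

\begin{theorem}[\citealp{Rosa18}]\label{tEopt}
The $E$-optimal approximate block designs for treatment-control comparisons are
exactly the approximate designs with
\begin{equation}\label{eEopt}
\xi(0,k)=\frac{s_k}{2}\quad(1\le k\le d)
\qquad\text{and}\qquad r_i=\frac1{2v}\quad(1\le i\le v).
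\end{equation}
The optimal value of $\lambda_{\min}(N)$ is $1/(4v)$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eEopt} holds. Then $\sum_{i>0}\xi(i,k)=s_k/2$, so the
Cauchy--Schwarz inequality gives
$s_ky_k^2\le\frac12\sum_{i>0}\xi(i,k)x_i^2$ for every $x$. Summing over $k$ and
using \eqref{eForm}, we get
$$x^TNx\ge\frac12\sum_{i>0}r_ix_i^2=\frac{\lVert x\rVert^2}{4v}.$$
Thus $\xi$ is feasible and $\lambda_{\min}(N)\ge1/(4v)$. Such designs exist for
all block proportions: take $\xi(0,k)=s_k/2$ and $\xi(i,k)=s_k/(2v)$ for $i>0$.

Now let $\xi$ be any feasible design, and put $x_i=1/r_i$. Then $r_ix_i^2=x_i$,
$\sum_ks_ky_k=v$ and $\sum_ks_k=1$, so completing the squares in \eqref{eForm}
gives
\begin{equation}\label{eSquares}
\frac{\lVert x\rVert^2}{4v}-x^TNx
=\frac1{4v}\sum_{i>0}(x_i-2v)^2+\sum_ks_k(y_k-v)^2 .
\end{equation}
Hence $\lambda_{\min}(N)\le1/(4v)$, and equality requires $x_i=2v$ and $y_k=v$
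for all $i$ and $k$. The first condition says that $r_i=1/(2v)$. The second then
reads $2v(s_k-\xi(0,k))/s_k=v$, that is, $\xi(0,k)=s_k/2$.
\end{proof}

To check \eqref{eSquares}, note that its two terms on the right expand to
$\lVert x\rVert^2/(4v)-\sum_ix_i+v^2$ and $\sum_ks_ky_k^2-v^2$. The reciprocal
replications are useful because they make the weighted mean $\sum_ks_ky_k$ the
same for all designs. This is why the optimal proportions need not be known in
advance.

\subsection{Interpretation of $E$-optimality}

For a feasible design, let
$$V(\xi)=1_v^TN^{-1}1_v,\qquad W(\xi)=\sum_{i,j}\lvert(N^{-1})_{ij}\rvert .$$
Up to constant factors, $V$ is the variance of the estimator of
$\sum_{i>0}\tau_i/v-\tau_0$, and $W$ is the sum of the variances and absolute
covariances of the estimators of the $\tau_i-\tau_0$. Following related results
of \citet{Notz} and \citet{RosaHarman17}, \citet[Theorem 2]{Rosa18} showed that
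$E$-optimal approximate designs minimize both quantities. That proof relies on
the link between $E$- and $c$-optimality \citep{PukStudden} and on the theory of
$M$-matrices. The vector used above gives the result directly, and it also shows
that there are no other minimizers.

\begin{theorem}\label{tInterp}
Every feasible approximate design satisfies $W(\xi)\ge V(\xi)\ge4v^2$. Moreover,
the following are equivalent:
\begin{itemize}
\item[(i)] $\xi$ is $E$-optimal;
\item[(ii)] $W(\xi)=4v^2$;
\item[(iii)] $V(\xi)=4v^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $W\ge V$. Put $x_i=1/r_i$ and $u=N^{-1}1_v-2x$. By \eqref{eForm},
$$u^TNu=V-4\sum_{i>0}x_i+4x^TNx=V-4\sum_ks_ky_k^2 ,$$
and therefore
$$V=4v^2+4\sum_ks_k(y_k-v)^2+u^TNu\ge4v^2 .$$
In particular, (ii) implies (iii).

If (iii) holds, then $y_k=v$ for all $k$, and $u=0$. Hence
$$\tfrac12=(Nx)_i=1-\sum_k\xi(i,k)y_k=1-vr_i ,$$
so $r_i=1/(2v)$. As before, $y_k=v$ now gives $\xi(0,k)=s_k/2$, and (i) follows
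from Theorem~\ref{tEopt}.

If (i) holds, then by \eqref{eEopt} we have $N=(I_v-P)/(2v)$, where
$P=2vZS^{-1}Z^T$ has non-negative entries and $P1_v=vZ1_d=1_v/2$. The series
$N^{-1}=2v\sum_{j\ge0}P^j$ therefore converges to a matrix with non-negative
entries and row sums $4v$. This proves (ii).
\end{proof}

\subsection{Exact designs}

The passage to exact designs is the scaling argument of
\citet[Theorem 3]{Rosa18}. We state it with the converse included.

\begin{theorem}\label{tExact}
Let all $m_k$ be even, and let $n=\sum_km_k$ be divisible by $2v$. Then the
$E$-optimal designs in $D(v,d,m)$ are exactly those with $\xi(0,k)=m_k/2$ for all
$k$ and $r_i=n/(2v)$ for all $i>0$. These designs are also exactly the minimizers
of $V$, and of $W$, in $D(v,d,m)$.
\end{theorem}

\begin{proof}
Such designs exist: give half of each block to the control, and divide the
remaining $n/2$ trials equally among the test treatments in any way. For every
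$\xi\in D(v,d,m)$, the array $\xi/n$ is an approximate design with
$N(\xi/n)=N(\xi)/n$. It satisfies \eqref{eEopt} precisely when $\xi$ has the
stated form, so Theorems \ref{tEopt} and \ref{tInterp} apply.
\end{proof}

For example, when $v=3$ and $m=(2,4,6)^T$, the design
$$X=\begin{pmatrix}1&2&3\\1&0&1\\0&1&1\\0&1&1\end{pmatrix}$$
is $E$-optimal, with $\lambda_{\min}(N)=n/(4v)=1$.

\section{Discussion}

The characterization \eqref{eEopt} follows from the quadratic form \eqref{eForm}
alone. The proof needs no optimal treatment proportions, no optimality theorem
for product designs, no connectedness criterion and no analysis of eigenvectors.
The two conditions in \eqref{eEopt} are what makes the two sums of squares in
\eqref{eSquares} vanish.

The argument compares designs through a bound that holds for all of them, so it
applies to any restricted class that contains a design satisfying \eqref{eEopt}.
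The dose-escalation designs of \citet{RosaHarman17} form such a class. For exact
designs with a block of odd size, the bound $n/(4v)$ cannot be attained. We have
not treated that case, for which see \citet{MajumdarNotz}, nor the separate
results of \citet{Rosa18} on $R$-optimality.

\begin{thebibliography}{10}

\bibitem[Bechhofer and Tamhane(1981)]{BechhoferTamhane}
R.~E. Bechhofer and A.~C. Tamhane.
Incomplete block designs for comparing treatments with a control: General theory.
\emph{Technometrics}, 23:45--57, 1981.

\bibitem[Hedayat et~al.(1988)]{HedayatEA}
A.~S. Hedayat, M.~Jacroux, and D.~Majumdar.
Optimal designs for comparing test treatments with controls.
\emph{Statistical Science}, 3:462--476, 1988.

\bibitem[Majumdar and Notz(1983)]{MajumdarNotz}
D.~Majumdar and W.~I. Notz.
Optimal incomplete block designs for comparing treatments with a control.
\emph{The Annals of Statistics}, 11:258--266, 1983.

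\bibitem[Morgan and Wang(2011)]{MorganWang}
J.~P. Morgan and X.~Wang.
E-optimality in treatment versus control experiments.
\emph{Journal of Statistical Theory and Practice}, 5:99--107, 2011.

\bibitem[Notz(1985)]{Notz}
W.~I. Notz.
Optimal designs for treatment-control comparisons in the presence of two-way
heterogeneity.
\emph{Journal of Statistical Planning and Inference}, 12:61--73, 1985.

\bibitem[Pukelsheim and Studden(1993)]{PukStudden}
F.~Pukelsheim and W.~J. Studden.
E-optimal designs for polynomial regression.
\emph{The Annals of Statistics}, 21:402--415, 1993.

\bibitem[Rosa(2018)]{Rosa18}
S.~Rosa.
$E$- and $R$-optimality of block designs for treatment-control comparisons.
arXiv:1804.06663, 2018.

\bibitem[Rosa(n.d.)]{RosaConf}
S.~Rosa.
E-optimal approximate block designs for treatment-control comparisons.
Conference contribution,
\url{https://indico.uu.se/event/317/contributions/298/attachments/387/509/Eblock2.pdf}.

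\bibitem[Rosa and Harman(2016)]{RosaHarman16}
S.~Rosa and R.~Harman.
Optimal approximate designs for estimating treatment contrasts resistant to
nuisance effects.
\emph{Statistical Papers}, 57:1077--1106, 2016.

\bibitem[Rosa and Harman(2017)]{RosaHarman17}
S.~Rosa and R.~Harman.
Optimal approximate designs for comparison with control in dose-escalation
studies.
\emph{TEST}, 26:638--660, 2017.

\end{thebibliography}

\end{document}
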